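\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\eps}{\varepsilon}

\title{Mean-Payoff Discrete Poorman Bidding Games with Rewards:\\ The Value for Large Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a discrete poorman bidding game with rewards (DPBGr), two players bid whole coins for the right to move a token on a graph. The winner pays the bank, and the vertex entered pays both players. With continuous bids and no rewards, a strongly connected mean-payoff poorman game is equivalent to a random-turn game whose coin is biased by the initial budgets. We determine what replaces this equivalence when the players earn their budgets during the play. Rewards are arbitrary natural numbers, and each vertex has a fixed winner of ties.

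In a strongly connected DPBGr, outside finitely many strips of constant width in the plane of budgets, the value exists and is given by an exact formula. The formula is a max--min, over \emph{concave} curves of prices, of the values of finite games that are close to random-turn games. It is a step function of the budget share. On an arbitrary graph, the value is again given by a step function, for large budgets and away from finitely many critical shares. This function can be approximated in polynomial space. Unlike in the classical setting, the two usual definitions of mean payoff disagree: with large budgets, a three-vertex game has value $3/8$ under $\liminf$ and $2/5$ under $\limsup$.
\end{abstract}

\section{Introduction}

In a bidding game, an auction held in every round decides which of two players moves a token along an edge of a graph~\cite{LLPSU}. The winning bid goes to the opponent under \emph{Richman} bidding and to the bank under \emph{poorman} bidding. Bids are either real numbers (\emph{continuous} bidding) or whole coins (\emph{discrete} bidding~\cite{DP}). The main structural results of the area concern mean-payoff objectives, for which strongly connected continuous games are equivalent to \emph{random-turn games}, where a coin toss replaces the auction~\cite{AHC,AHI,AHZ}. For poorman bidding, Avni, Henzinger and Ibsen-Jensen~\cite{AHI} proved that holding a share $p$ of the money is worth exactly as much as moving with probability $p$.

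That theorem needs ever smaller bids. With whole coins, only finitely many positive payments can be made, and afterwards the tie-breaking rule governs the play. Pinkas~\cite{Pinkas} introduced \emph{discrete poorman bidding games with rewards} (DPBGr), in which vertices replenish the budgets, and pointed out that they make long-run objectives meaningful again. His analysis concerns reachability. Here we study mean payoff, where the rewards never become negligible: the money earned during a play can dwarf any initial budget, and each move trades payoff against future bidding power.

As in~\cite{Pinkas}, the players are Roxy and Sam. Their budgets are $x$ and $y$, and Roxy maximizes the $\liminf$ of the average weight. Two examples show how the classical picture changes. In both, Sam wins ties.

\begin{example}[Rewards make the value jump]\label{ex:trap}
Take the path $v_0\leftrightarrow v_1\leftrightarrow v_2$ with self-loops at both ends. Entering $v_0$ pays Sam one coin and entering $v_2$ pays Roxy one coin. The weight is $1$ at $v_2$ and $0$ elsewhere. With continuous bids and no rewards, the value at share $p$ is $p^2/(1-p+p^2)$.

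Let Roxy bid $2,2,1$ at $v_0,v_1,v_2$ and head for $v_2$. No simple cycle lowers $x-2y$ or raises $y$, and all but the loop at $v_2$ lower $y$. So if $x-2y\ge10$, she can afford these bids forever and the payoff is $1$. Let Sam instead bid $1,2,1$ and head for $v_0$. No simple cycle raises $x-2y$ or $x$, and all but the loop at $v_0$ lower $x$. So if $x-2y\le-10$, the payoff is $0$. The value jumps from $0$ to $1$ at share $2/3$.
\end{example}

\begin{example}[Rewards separate $\liminf$ from $\limsup$]\label{ex:gap}
Take the complete graph, with self-loops, on three vertices:
\[
\begin{array}{l|ccc}
 & \text{weight} & \text{Roxy's reward} & \text{Sam's reward}\\\hline
\text{invest} & 0 & 5 & 0\\
\text{consume} & 1 & 0 & 1\\
\text{block} & 0 & 0 & 1
\end{array}
\]
When both budgets are large, the value is $3/8$, whatever their ratio. If the payoff is defined by $\limsup$, the value is $2/5$. Both numbers are derived in Example~\ref{ex:gap2}.
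\end{example}

The closest earlier result is the theorem of~\cite{AHI} quoted above. Discrete mean-payoff games have been solved under Richman bidding without rewards~\cite{AS}, where there are finitely many configurations. Discrete poorman games without rewards have been studied for reachability~\cite{AMSTZ}. Bidding games with charging~\cite{AGHM} have rewards, but they rescale the total budget in every round, and their objectives are qualitative. In energy mean-payoff games~\cite{BHRR} only one player has a resource constraint. A gap between $\liminf$ and $\limsup$ is familiar from games with several mean-payoff objectives~\cite{VCDHRR}, whereas Example~\ref{ex:gap} has only one.

In this work, we solve mean-payoff DPBGr for large budgets, assuming that each vertex has a fixed winner of ties. We first remove the budgets and put prices on the coins. A coin of Roxy is worth $1-p$, a coin of Sam is worth $p$, and a unit of weight is worth $\lambda$. On a strongly connected graph, this gives a finite game whose value, in units of weight, we call $F(\lambda,p)$. Up to an error of $1/(4\lambda)$, it is the value of a random-turn game with bias $p$. Our formula for the value at budget share $\rho$ is
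\begin{equation}\label{eq:main}
\Val(\rho)\;=\;\min_{\rho\le p\le1}\ \ \sup_{f}\ \ \inf_{0<\lambda\le\Lambda}F\bigl(\lambda,f(\lambda)\bigr),
\end{equation}
where $f$ ranges over the concave, strictly increasing, piecewise affine functions $[0,\Lambda]\to[0,1]$ with $\Lambda>0$ and $f(\Lambda)=p$. We prove the following.
\begin{enumerate}
\item On a strongly connected graph, $\Val$ is a step function with finitely many rational breakpoints. It is the exact value of every configuration outside strips of constant width around the corresponding rays and the two axes (Theorem~\ref{thm:sc}).
\item On an arbitrary graph, each vertex has a step function with finitely many algebraic breakpoints. It is the exact value when the budgets are large and the share is bounded away from the breakpoints and from $0$ and $1$ (Theorem~\ref{thm:general}).
\item These functions can be approximated in polynomial space, with all numbers, including the precision, written in binary (Theorem~\ref{thm:pspace}).
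\end{enumerate}

Several ingredients come from earlier work. Deriving bids from potentials, scaling them with the accumulated weight, and reducing to bottom components are ideas from~\cite{AHC,AHI}. Pricing a budget by a multiplier is standard in repeated auctions~\cite{BG}, and half-space arguments are standard in games with vector payoffs~\cite{Blackwell,JLS}. Roxy updates her price by the follow-the-regularized-leader rule of online learning; see~\cite{ABH} for the link between such rules and approachability. The strips resemble the belts of one-counter nets~\cite{JMS}. What is new is the characterization by concave curves and the matching strategy for Sam. No result of~\cite{Pinkas} is used in the proofs.

\section{Preliminaries}

\paragraph{Bidding games with rewards.}
A \emph{mean-payoff DPBGr} $\G$ consists of a finite directed graph $(V,E)$ in which every vertex has a successor, weights $w:V\to\mathbb Z$, rewards $a,b:V\to\N$ for Roxy and Sam respectively, and, for each vertex, a player who wins ties there. We write
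\[
n=|V|,\qquad R=\max_v\,(a(v)+b(v)),\qquad W=\max\{1,\max_v|w(v)|\}.
\]

\paragraph{Configurations, bidding rounds.}
A \emph{configuration} is a triple $(v,x,y)\in V\times\N^2$, and its \emph{share} is $x/(x+y)$. In a round, the players simultaneously choose \emph{actions}, each consisting of a successor of $v$ and a bid in $\N$ that is within the player's budget. The winner's bid is deducted from the winner's budget, and the token moves to the successor $u$ that the winner chose. Then $a(u)$ is added to $x$ and $b(u)$ to $y$.

\paragraph{Strategies, values.}
A strategy maps histories to actions. The \emph{payoff} of a play that visits $v_0,v_1,\dots$ is $\liminf_t\frac1t\sum_{i=1}^tw(v_i)$. Roxy (resp.\ Sam) \emph{guarantees} $c$ from a configuration if she (he) has a strategy all of whose plays have payoff at least (at most) $c$. The configuration has \emph{value} $c$ if Roxy guarantees every number below $c$ and Sam guarantees every number above $c$. We do not assume that values exist.

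\begin{problem}[Value for large budgets]
Given $\G$ and $v$, determine the value of $(v,x,y)$ as a function of the share when $x+y$ is large.
\end{problem}

\paragraph{The mirror game.}
The \emph{mirror} of $\G$ is obtained by exchanging the players and negating $w$. Its maximizer is Sam, who in terms of $\G$ minimizes the $\limsup$ of the average weight. Statements that do not mention the payoff therefore pass from one player to the other.

\paragraph{Random-turn games.}
Let the graph be strongly connected and let $g:V\to\mathbb R$. We write $\MP_p(g)$ for the mean-payoff value with weights $g$ when Roxy moves with probability $p$ and Sam moves otherwise. It does not depend on the initial vertex $v$, and it equals $\lim_k (S^k0)(v)/k$, where
\[
Sh(v)=p\max_{(v,u)\in E}(g+h)(u)+(1-p)\min_{(v,u)\in E}(g+h)(u).
\]
In particular, it is nondecreasing in $p$ and $1$-Lipschitz in $g$ for the maximum norm.

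\section{Priced games}\label{sec:priced}

In Sections~\ref{sec:priced}--\ref{sec:barriers} the graph is strongly connected.

\begin{definition}[Priced game]
A \emph{price} is a pair $q=(\lambda,p)\in[0,\infty)\times[0,1]$. In the \emph{priced game}, every bid in $\N$ is allowed. A round that enters $u$ and changes the budgets by $\Delta x,\Delta y$ has \emph{score} $\lambda w(u)+(1-p)\Delta x-p\Delta y$.
\end{definition}

Put $g_q=\lambda w+(1-p)a-pb$. The score is $g_q(u)-(1-p)\beta$ if Roxy wins with bid $\beta$, and $g_q(u)+p\beta$ if Sam does.

\begin{claim}[One round]\label{cl:round}
Let $h:V\to\mathbb R$ and $v\in V$. Let $U^+$ and $U^-$ be the maximum and minimum of $g_q+h$ over the successors of $v$, and let $d=U^+-U^-$. Consider one round from $v$ in which Roxy receives the score plus $h$ of the next vertex. This round has a value $T_qh(v)$ in pure actions, both players have optimal bids of at most $d+1$, and
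\[
|T_qh(v)-pU^+-(1-p)U^-|\le p(1-p).
\]
\end{claim}
\begin{proof}
By mirror symmetry, assume that Sam wins ties at $v$. Put $k=\lfloor d\rfloor$, $P(\beta)=U^+-(1-p)\beta$ and $Q(\beta)=U^-+p\beta$, so that $P(\beta)-Q(\beta)=d-\beta$. By bidding $\beta$ and choosing her best successor, Roxy secures $\min\{P(\beta),Q(\beta)\}$. This is $Q(k)$ for $\beta=k$ and $P(k+1)$ for $\beta=k+1$. By bidding $k$ and choosing his best successor, Sam concedes at most the larger of these two numbers. Hence
\begin{equation}\label{eq:T}
T_qh(v)=\max\{Q(k),P(k+1)\}.
\end{equation}
This falls short of $pU^++(1-p)U^-$ by $\min\{p(d-k),(1-p)(k+1-d)\}\le p(1-p)$.
\end{proof}

\begin{notation}
Let $C=2^{n+2}(R+W)$ and $M=4C$. For $\Lambda\ge1$, let $\mathcal F_\Lambda$ be the set of functions $(i+jp+k\lambda)/\ell$ with integers $1\le\ell\le n$ and $|i|,|j|,|k|\le nC(1+\Lambda)$. The lines on which two distinct members of $\mathcal F_\Lambda$ agree cut $[0,\Lambda]\times[0,1]$ into polygonal cells. We call this subdivision $\mathcal A_\Lambda$.
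\end{notation}

\begin{claim}[Potentials]\label{cl:pot}\leavevmode
\begin{enumerate}
\item For every price $q=(\lambda,p)$ there is a unique number $H(q)$ such that $T_qh=h+H(q)$ has a solution with $0\le h\le C(1+\lambda)/2$. We call such an $h$ a \emph{potential} for $q$. For a potential, the optimal bids of Claim~\ref{cl:round} are at most $C(1+\lambda)-1$.
\item $H$ is continuous, and on each closed cell of $\mathcal A_\Lambda$ it equals a member of $\mathcal F_\Lambda$.
\item Every price $(0,\pi)$ has a neighborhood such that, for each $q$ in it, $H$ is affine on the segment from $(0,\pi)$ to $q$, and potentials can be chosen to be affine along that segment.
\end{enumerate}
\end{claim}

The proof is in Appendix~\ref{app}. We call these optimal actions \emph{canonical} for $q$ and $h$. If Roxy uses her canonical action at $v$ and the token moves to $u$, then
\begin{equation}\label{eq:step}
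\text{score}+h(u)-h(v)\ge H(q).
\end{equation}
If Sam uses his, the reverse inequality holds. So $H(q)$ is the mean-payoff value of the priced game. In the mirror game, the price $(\lambda,1-p)$ has value $-H(\lambda,p)$.

\begin{notation}
For $\lambda>0$, let $F(\lambda,p)=H(\lambda,p)/\lambda$. For $0<\eps\le1$, let $\Lambda_\eps=2(R+1)/\eps$.
\end{notation}

\begin{corollary}[Comparison with random turns]\label{cor:rt}
We have $|H(q)-\MP_p(g_q)|\le1/4$. Moreover, if $\lambda,\lambda'\ge\Lambda_\eps$ and $p'\ge p$, then $F(\lambda',p')\ge F(\lambda,p)-\eps$.
\end{corollary}
\begin{proof}
Let $h$ be a potential and let $S$ be the random-turn operator for $g_q$. Claim~\ref{cl:round} gives $|Sh-h-H(q)|\le1/4$, and iterating $S$ proves the first statement. Since $|g_q-\lambda w|\le R$, it follows that $|F(\lambda,p)-\MP_p(w)|\le(R+1)/\lambda$. The second statement follows because $\MP_p(w)$ is nondecreasing in $p$.
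\end{proof}

\section{Concave arcs}\label{sec:arcs}

A fixed price controls only one linear combination of the budgets and the accumulated weight. To stay solvent and also collect weight, Roxy has to vary the price.

\begin{definition}[Arc]
An \emph{arc} from $f(0)$ to $f(\Lambda)$ is a continuous, concave, strictly increasing function $f:[0,\Lambda]\to[0,1]$ with finitely many affine pieces, where $\Lambda>0$. Its \emph{level} is $\lev(f)=\inf_{0<\lambda\le\Lambda}F(\lambda,f(\lambda))$. For $p,\rho\in(0,1]$ we define, in the extended reals,
\[
L(p)=\sup\{\lev(f): f\text{ is an arc to }p\},\qquad \Val(\rho)=\inf_{\rho\le p\le1}L(p).
\]
\end{definition}

\begin{notation}
Let $0=\pi_0<\dots<\pi_m=1$ be the rational numbers $\pi$ for which $(0,\pi)$ is a vertex of $\mathcal A_1$. For $1\le j\le m$, let $c_j=\min_{i\ge j}L(\pi_i)$.
\end{notation}

\begin{claim}[Steps]\label{cl:steps}
$\Val(\rho)=c_j$ for all $\rho\in(\pi_{j-1},\pi_j]$. In particular, the infimum that defines $\Val$ is attained, as written in \eqref{eq:main}.
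\end{claim}
\begin{proof}
It suffices to show that $L$ is nonincreasing on each $(\pi_{j-1},\pi_j]$. Let $I=(\pi_{j-1},\pi_j)$. Near $\{0\}\times I$, the function $H$ is a single affine function $\varphi(p)+k\lambda$. Since $0\in\mathcal F_1$, the sign of $\varphi$ is constant on $I$. So $F$ has the same limit $\kappa\in\{-\infty,k,+\infty\}$ at all points of $\{0\}\times I$. Short straight arcs show that $L\ge\kappa$ on $I$.

Let $\pi_{j-1}<p<p'\le\pi_j$, and let $f$ be an arc to $p'$. If $f(0)<p$, then an initial part of $f$ is an arc to $p$, so $\lev(f)\le L(p)$. Otherwise $f(0)\in I$, and $\lev(f)\le\kappa\le L(p)$. Hence $L(p')\le L(p)$.
\end{proof}

\begin{notation}
Fix a target payoff $c$. The \emph{energy} after $t$ rounds is $e=\sum_{i=1}^t(w(v_i)-c)$. Roxy's \emph{surplus} over the share $p$, and her \emph{account} at the price $q=(\lambda,p)$, are
\[
\sigma_p=x-p(x+y),\qquad A_q=\sigma_p+\lambda e .
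\]
In each round, $A_q$ changes by the score minus $c\lambda$. Note that $\sigma_p$ is nonincreasing in $p$, with $\sigma_0=x$ and $\sigma_1=-y$.
\end{notation}

\begin{claim}[Following an arc]\label{cl:follow}
Let $f:[0,\Lambda]\to[0,1]$ be an arc with $\lev(f)>c$. From every configuration with $\sigma_{f(0)}\ge M$, Roxy has a strategy under which $\sigma_{f(\Lambda)}+\Lambda e$ tends to $+\infty$.
\end{claim}

The full proof is in Appendix~\ref{app}; the idea is as follows. Roxy keeps the accounts at all prices on the arc bounded below, by playing canonically for the one that is lowest after a regularization. The account at $\lambda=0$ protects her budget, and the account at $\lambda=\Lambda$ is the quantity in the claim. Concavity of $f$ makes the account a convex function of $\lambda$. The selected price therefore moves slowly, and the margin $\lev(f)-c$ pays for its movement.

\begin{claim}[Roxy's guarantee]\label{cl:roxy}
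If $c<\Val(\rho)$, then Roxy guarantees $c$ from every configuration with $\sigma_\rho\ge M$.
\end{claim}
\begin{proof}
Call $p\in[0,1]$ \emph{good} if Roxy guarantees $c$ whenever $\sigma_p\ge M$. The good numbers form an upward closed set, and $1$ is good vacuously.

If an arc $f$ with $\lev(f)>c$ ends at a good number, then $f(0)$ is good. Indeed, Roxy follows the arc until $\sigma_{f(\Lambda)}\ge M$, and then switches to a strategy that guarantees $c$. If that moment never comes, Claim~\ref{cl:follow} gives $e\to+\infty$, so the payoff is at least $c$.

Suppose that $\rho$ is not good, and let $p\ge\rho$ be the infimum of the good numbers. Since $L(p)>c$, some arc to $p$ has level above $c$. If $p<1$, prolong its last piece slightly; by continuity of $F$, the level stays above $c$. The arc now ends at a good number and starts below $p$, a contradiction.
\end{proof}

\section{Barriers}\label{sec:barriers}

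We now show that Roxy can do no better. Sam's strategy exploits the prices at which $H<c\lambda$, and the next definition describes the curves that avoid these prices.

\begin{definition}[Barrier]
Fix $\pi\in(0,1]$, $c\in\mathbb R$ and $0<\eps\le1$. A \emph{barrier} is a continuous, concave, nondecreasing function $f:[0,\Lambda_\eps]\to[0,\pi]$ such that $H(\lambda,f(\lambda))\ge c\lambda$ whenever $f(\lambda)<\pi$. It is \emph{proper} if $f(0)<\pi$. The only barrier that is not proper is the constant $\pi$.
\end{definition}

\begin{claim}[Barriers and arcs]\label{cl:barrier}\leavevmode
\begin{enumerate}
\item There is a least barrier, and it is piecewise affine. If $\pi,c,\eps$ are rational, its corners have rational coordinates of size polynomial in the binary encoding of $\G,\pi,c,\eps$.
\item If $L(\pi)>c$, a proper barrier exists. If a proper barrier exists, then $L(\pi)\ge c-\eps$.
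\end{enumerate}
\end{claim}
\begin{proof}
Write $\Lambda=\Lambda_\eps$.

(1) Subdivide $[0,\Lambda]\times[0,\pi]$ by the lines of $\mathcal A_\Lambda$ and the lines on which a member of $\mathcal F_\Lambda$ equals $c\lambda$. The set $O=\{(\lambda,p):p<\pi,\ H(\lambda,p)<c\lambda\}$ is open in this rectangle and is a union of faces of the subdivision. So it has finitely many components. The graph of every barrier avoids $O$.

For a set $Y\ni(0,0)$ of vertices of the subdivision, let $f_Y$ be the least concave nondecreasing function whose graph lies on or above $Y$. Its graph is a polygonal line through points of $Y$, possibly followed by a horizontal segment. Starting from $Y=\{(0,0)\}$, we maintain that $f_Y$ is at most every barrier. Suppose that the graph of $f_Y$ meets a component $O'$ of $O$. By connectedness, $O'$ lies below every barrier, so we may add the vertices of its closure to $Y$. Every point of $O'$ has points of $O'$ directly above it, so from now on $O'$ lies strictly below $f_Y$. The process therefore stops, and the final $f_Y$ is the least barrier.

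(2) An arc to $\pi$ of level above $c$, continued by the constant $\pi$ and restricted to $[0,\Lambda]$, is a proper barrier.

Conversely, if a proper barrier exists, then the least barrier $f$ is proper. Continue it by the constant $f(\Lambda)$. For $\delta>0$, cut off $f_\delta(\lambda)=f(\lambda)+\delta\lambda$ where it reaches $\pi$. This is an arc to $\pi$, and $f<\pi$ on its domain. Let $\kappa$ be a Lipschitz constant of $H$ on the rectangle. For $0<\lambda\le\Lambda$ we have $F(\lambda,f_\delta(\lambda))\ge c-\kappa\delta$. For $\lambda>\Lambda$, Corollary~\ref{cor:rt} gives $F(\lambda,f_\delta(\lambda))\ge F(\Lambda,f(\Lambda))-\eps\ge c-\eps$. It remains to choose $\delta$ with $\kappa\delta\le\eps$.
\end{proof}

Sam has to bring the energy down to $0$ infinitely often. He must therefore do it each time without giving up his share of the money.

\begin{claim}[Sam's guarantee]\label{cl:sam}
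If $L(\pi)<c$, then Sam guarantees $c$ from every configuration with $\sigma_\pi\le-M$.
\end{claim}
\begin{proof}
Choose $\eps\in(0,1]$ with $L(\pi)<c-\eps$. By Claim~\ref{cl:barrier}, no barrier is proper. Put $\Lambda=\Lambda_\eps$, $K=C(1+\Lambda)$ and $M'=M+K+R$. All prices in this proof lie in $[0,\Lambda]\times[0,\pi]$, and neighborhoods are taken in this rectangle.

A \emph{state} is a configuration together with an energy $e\in\mathbb R$. It is \emph{settled} if $e\le0$ and $\sigma_\pi\le-M$. A price $q$ is \emph{decisive} if there is $N_q>0$ such that Sam can force a settled state from every state with $e>0$ and $A_q\le-N_q$.

\smallskip\noindent\emph{Step 1: closure properties.}
\begin{enumerate}
\item[(a)] Every price $(\lambda,0)$ is decisive vacuously, since $x+\lambda e\ge0$ when $e>0$.
\item[(b)] Raising $\lambda$ or lowering $p$ preserves decisiveness, since it does not lower $A_q$ when $e>0$.
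\item[(c)] The decisive prices form a convex set. Indeed, $A_q$ is affine in $q$, so if it is at most $-\max\{N_{q'},N_{q''}\}$ at a point between $q'$ and $q''$, then the same holds at $q'$ or at $q''$.
\item[(d)] If $H(q)<c\lambda$, then $q$ has a neighborhood in which all prices are decisive or none is.
\end{enumerate}
To prove (d), choose $\delta>0$ and a neighborhood of $q$ in which any two prices $q'=(\lambda',p')$ and $q''=(\lambda'',p'')$ satisfy
\[
H(q')-c\lambda'\le-2\delta,\qquad |p'-p''|\,R+|\lambda'-\lambda''|\,(W+|c|)\le\delta .
\]
Suppose that $q''$ is decisive. We show that $q'$ is decisive with $N_{q'}=M'+K$. Start from a state with $e>0$ and $A_{q'}\le-N_{q'}$. Sam plays canonically for $q'$ as long as $e>0$ and $A_{q''}>-N_{q''}$. By his version of \eqref{eq:step}, after $t$ rounds we have $A_{q'}\le-M'-2\delta t$. While $e>0$, this gives
\begin{equation}\label{eq:reserve}
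-y\le\sigma_\pi\le A_{q'}\le-M',
\end{equation}
so he can afford his next bid. The total budget is nonnegative and grows by at most $R$ per round, and $|e|$ grows by at most $W+|c|$ per round. Hence $A_{q''}-A_{q'}\le\delta t+O(1)$, so $A_{q''}\le-\delta t+O(1)$ and the phase ends.

If it ends with $e>0$, Sam continues with the strategy for $q''$. If it ends with $e\le0$, then \eqref{eq:reserve} held one round earlier. That round raised $\sigma_\pi$ by at most $K+R$, so the state is settled. This proves (d).

\smallskip\noindent\emph{Step 2: every price with $\lambda>0$ and $p<\pi$ is decisive.}
For $0<\lambda\le\Lambda$, let $f(\lambda)$ be the supremum of the $p$ for which $(\lambda,p)$ is decisive. By (a)--(c), $f$ is concave and nondecreasing. So it is continuous on $(0,\Lambda]$, and we extend it continuously to $0$. If $\lambda>0$ and $f(\lambda)<\pi$, then every neighborhood of $(\lambda,f(\lambda))$ contains both decisive and non-decisive prices. By (d), $H(\lambda,f(\lambda))\ge c\lambda$. The case $\lambda=0$ follows by continuity. Thus $f$ is a barrier, so $f\equiv\pi$, and (b) completes the step.

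\smallskip\noindent\emph{Step 3: Sam can exhaust the account at a decisive price.}
We have $H(0,\pi)\le0$, since otherwise short arcs would give $L(\pi)=+\infty$. Take a short straight arc to $\pi$ whose graph lies in the neighborhood of $(0,\pi)$ given by Claim~\ref{cl:pot}(3). Its level is below $c$. By continuity, its graph contains a price $q_1=(\lambda_1,p_1)$ with $\lambda_1>0$, $p_1<\pi$ and $F(q_1)<c$. By Step 2, $q_1$ is decisive.

Since $H$ is affine on the segment from $(0,\pi)$ to $q_1$ and $H(0,\pi)\le0$, we have $F\le F(q_1)$ on this segment. In the mirror game, the segment is therefore an arc from $1-\pi$ to $1-p_1$ with level above $-c$. By Claim~\ref{cl:follow} in the mirror game, whenever $\sigma_\pi\le-M$, Sam can make $A_{q_1}$ tend to $-\infty$.

\smallskip\noindent\emph{Step 4: the strategy.}
Sam plays as in Step 3 until $e>0$ and $A_{q_1}\le-N_{q_1}$ hold together. He then forces a settled state and starts again. If he restarts infinitely often, then $e\le0$ infinitely often. Otherwise he eventually plays as in Step 3 forever, and then $e\le0$ from some point on. In both cases the payoff is at most $c$.
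\end{proof}

\begin{theorem}[Strongly connected games]\label{thm:sc}
Let $\G$ be a strongly connected mean-payoff DPBGr with a fixed winner of ties at each vertex. Let $M=2^{n+4}(R+W)$ and $\rho\in(0,1]$.
\begin{enumerate}
\item If $x\ge\rho(x+y)+M$, then Roxy guarantees every $c<\Val(\rho)$ from $(v,x,y)$.
\item If $x\le\rho(x+y)-M$, then Sam guarantees every $c>\Val(\rho)$ from $(v,x,y)$.
\end{enumerate}
In particular, $-W\le c_1\le\dots\le c_m\le W$, and every configuration with
\[
\pi_{j-1}(x+y)+M<x\le\pi_j(x+y)-M
\]
has value exactly $c_j=\Val\bigl(x/(x+y)\bigr)$.
\end{theorem}
\begin{proof}
Part 1 is Claim~\ref{cl:roxy}. For part 2, choose $\pi\ge\rho$ with $L(\pi)<c$. Then $\sigma_\pi\le\sigma_\rho\le-M$, and Claim~\ref{cl:sam} applies. For the last statement, apply part 1 with $\rho=(x-M)/(x+y)$ and part 2 with $\rho=\pi_j$, and use Claim~\ref{cl:steps}. Such configurations exist for every $j$, and payoffs lie in $[-W,W]$, so $c_j$ does too.
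\end{proof}

When the rewards are the same at all vertices, the classical equivalence returns up to a rounding error, with the incomes in the role of the budgets.

\begin{corollary}[Constant rewards]
Let $\G$ be strongly connected, with constant rewards $a,b\ge1$, and let $p^\pm=(a\pm\frac14)/(a+b)$. From every configuration, Roxy guarantees every $c<\MP_{p^-}(w)$ and Sam guarantees every $c>\MP_{p^+}(w)$.
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:rt}, $H(\lambda,p^-)\ge\lambda\,\MP_{p^-}(w)$. So for $\pi>p^-$ and every $\eps$, the constant $p^-$ is a proper barrier for the target $\MP_{p^-}(w)$, and hence $L(\pi)\ge\MP_{p^-}(w)$. For $\pi\le p^-$ we have $H(0,\pi)=a-\pi(a+b)>0$, so $L(\pi)=+\infty$. Roxy bids $0$ until $x>M$ and then applies Theorem~\ref{thm:sc}(1) with a small $\rho$. Sam does the same in the mirror game.
\end{proof}

\begin{example}[Example~\ref{ex:gap}, continued]\label{ex:gap2}
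All vertices have the same successors, so $h=0$ is a potential. With $\xi=(1-p)/\lambda$ and $\eta=p/\lambda$, the proof of Claim~\ref{cl:round} gives
\[
F=\max_{\beta\in\N}\ \min\bigl\{\max\{5\xi,\,1-\eta\}-\beta\xi,\ (\beta-1)\eta\bigr\}.
\]

\emph{The $\liminf$ value.} On the arc $f(\lambda)=3\lambda/8$ from $0$ to $1$ we have $\eta=3/8$. Taking $\beta=2$ gives $F\ge3/8$, because $\max\{3\xi,\frac58-2\xi\}\ge\frac38$. So $L\ge3/8$ everywhere.

Now take any arc to $1$. At its end $\xi=0$, and near its start $\xi\to\infty$. If $\eta\ge1$ at the end, then $F\le0$ there. Otherwise the arc has a point with $5\xi+\eta=1$. At that point the term for $\beta$ is $\min\{(5-\beta)\xi,(\beta-1)\eta\}$. This is at most $\frac38,\frac13,\frac3{16}$ for $\beta=2,3,4$, and at most $0$ for all other $\beta$. So $L(1)=3/8$ and $\Val\equiv3/8$.

\emph{The $\limsup$ value.} Arcs of the mirror game correspond to convex decreasing curves $p=g(\lambda)$, and their level is $-\sup F$. On $g(\lambda)=1-2\lambda/15$, which runs from $1$ to $0$, we have $\xi=2/15$. The terms with $\beta\le1$ are at most $0$. The others are at most $\max\{3\xi,(1-\beta\xi)(\beta-1)/\beta\}\le2/5$, since $(2\beta-5)(\beta-3)\ge0$ for integer $\beta$.

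Conversely, suppose that $F<2/5$ along such a curve that ends at $0$. As $\lambda\to0$ we have $\eta\to\infty$, and $\beta=2$ gives $F\ge\min\{3\xi,\eta\}$. So $\xi<2/15$ near the start, which forces $g(0)=1$. By convexity, $\xi=(1-g(\lambda))/\lambda$ is then nonincreasing. At the point where $\eta=1/5$, the bid $\beta=3$ gives $F\ge2/5$, a contradiction. So the mirror game has $\Val\equiv-2/5$.

By Theorem~\ref{thm:sc}, the two values are $3/8$ and $2/5$ whenever $x,y>M$.
\end{example}

\section{General graphs}

We combine Theorem~\ref{thm:sc} with the threshold equation of continuous poorman games~\cite{LLPSU,AHI}. For $\theta:V\to[0,1]$, write $\theta^+(v)$ and $\theta^-(v)$ for its maximum and minimum over the successors of $v$. A \emph{bottom component} is a strongly connected component that no edge leaves.

\begin{claim}[Reaching a bottom component]\label{cl:reach}
Assign a number $\theta_B\in[0,1]$ to each bottom component $B$.
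\begin{enumerate}
\item There is a unique $\theta:V\to[0,1]$ that equals $\theta_B$ on each $B$ and satisfies
\begin{equation}\label{eq:theta}
\theta(v)=\frac{\theta^+(v)}{1+\theta^+(v)-\theta^-(v)}
\end{equation}
at all other vertices. It is nondecreasing in the numbers $\theta_B$.
\item For every $\delta>0$ there is $N$ such that the following holds when $x+y\ge N$. If the share is at least $\theta(v)+\delta$, Roxy can force the play from $(v,x,y)$ into some $B$ with $\sigma_{\theta_B}>M$. If it is at most $\theta(v)-\delta$, Sam can force it into some $B$ with $\sigma_{\theta_B}<-M$.
\end{enumerate}
\end{claim}

The proof is in Appendix~\ref{app}. The rewards do not appear in \eqref{eq:theta} because a bounded number of rounds suffices.

\begin{notation}
Let $\Val_B$ be the function \eqref{eq:main} of the bottom component $B$. For $c\in\mathbb R$, let $\theta^c$ be the solution of \eqref{eq:theta} for the rational numbers
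\[
\theta^c_B=\max\bigl(\{0\}\cup\{\rho:\Val_B(\rho)<c\}\bigr).
\]
For $\rho\in(0,1]$, let $\Val_v(\rho)=\sup\{c:\theta^c(v)<\rho\}$. We call the numbers $\theta^c(v)$, for $c\in\mathbb R$, the \emph{critical shares} of $v$. They include $0$ and $1$.
\end{notation}

\begin{theorem}[Arbitrary graphs]\label{thm:general}
Let $\G$ be a mean-payoff DPBGr with a fixed winner of ties at each vertex, and let $v\in V$. There are finitely many critical shares, they are algebraic, and $\Val_v$ is constant between consecutive ones. For every $\delta>0$ there is $N$ such that, if $x+y\ge N$ and $\rho=x/(x+y)$ is at distance at least $\delta$ from the critical shares, then $(v,x,y)$ has value exactly $\Val_v(\rho)$.
\end{theorem}
\begin{proof}
Let $\gamma_1<\dots<\gamma_k$ be all the values taken by the functions $\Val_B$, and put $\gamma_0=-\infty$ and $\gamma_{k+1}=+\infty$. The function $\theta^c$ is the same for all real $c\in(\gamma_i,\gamma_{i+1}]$; call it $\theta_i$. Then $0=\theta_0\le\dots\le\theta_k=1$, and $\Val_v=\gamma_i$ on $(\theta_{i-1}(v),\theta_i(v)]$. Each $\theta_i$ is the unique solution of a semialgebraic system with rational coefficients, so it is algebraic.

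Suppose that $\theta_{i-1}(v)+\delta\le\rho\le\theta_i(v)-\delta$ and that $x+y$ is large. By Claim~\ref{cl:reach}, Roxy reaches a configuration $(u,x',y')$ in some $B$ such that $\rho'=(x'-M)/(x'+y')$ exceeds $\theta_{i-1}(u)$. Then $\Val_B(\rho')\ge\gamma_i$. The constant $M$ of $\G$ is at least that of $B$, so by Theorem~\ref{thm:sc} she guarantees every $c<\gamma_i$.

Likewise, Sam reaches a vertex $u$ in some $B$ with $\sigma_{\theta_i(u)}<-M$. Then $\theta_i(u)>0$ and $\Val_B(\theta_i(u))\le\gamma_i$, so he guarantees every $c>\gamma_i$.
\end{proof}

\begin{remark}
Reachability is the special case in which an absorbing target has weight $1$ and all other weights are $0$. Theorem~\ref{thm:general} then says that, for large budgets and away from the continuous threshold, the winner is the same as in the continuous game. This is the approximation described in~\cite{Pinkas}.
\end{remark}

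\begin{theorem}[Computation]\label{thm:pspace}
Given $\G$, $v$ and rationals $\rho,\eps\in(0,1]$, with all numbers in binary, one can compute $\Val_v(\rho)$ up to an additive error $\eps$ in polynomial space.
\end{theorem}

The algorithm guesses a barrier one corner at a time. The proof is in Appendix~\ref{app}.

\section{Discussion}

With continuous bids and no rewards, one random-turn game describes a strongly connected poorman game at a given share. With rewards, it is replaced by a two-parameter family of priced games, and the value depends on which concave curves fit into the region where these games favor Roxy. For the $\limsup$ payoff, the relevant curves are convex and lie in the region that favors Sam. Example~\ref{ex:gap2} shows that, for some targets, neither kind of curve gets across.

We have not determined the value inside the strips of Theorem~\ref{thm:sc}, nor, on general graphs, for small budgets or near the critical shares. We approximate the step heights $c_j$, and leave open whether they can be computed exactly. Finally, Claim~\ref{cl:pot} uses the discreteness of the bids. With continuous bids the priced game is exactly a random-turn game, but $H$ need not be piecewise affine, and we do not know whether \eqref{eq:main} always remains valid.

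\begin{thebibliography}{99}\small
\bibitem{ABH} J.~Abernethy, P.~L. Bartlett, E.~Hazan. Blackwell approachability and no-regret learning are equivalent. \emph{COLT}, 2011.
\bibitem{AGHM} G.~Avni, E.~K. Goharshady, T.~A. Henzinger, K.~Mallik. Bidding games with charging. \emph{CONCUR}, 2024. arXiv:2407.06288.
\bibitem{AHC} G.~Avni, T.~A. Henzinger, V.~Chonev. Infinite-duration bidding games. \emph{J. ACM} 66(4), 2019.
\bibitem{AHI} G.~Avni, T.~A. Henzinger, R.~Ibsen-Jensen. Infinite-duration poorman-bidding games. \emph{WINE}, 2018. arXiv:1804.04372.
\bibitem{AHZ} G.~Avni, T.~A. Henzinger, D.~\v{Z}ikeli\'c. Bidding mechanisms in graph games. arXiv:1905.03835, 2019.
\bibitem{AMSTZ} G.~Avni, T.~Meggendorfer, S.~Sadhukhan, J.~Tkadlec, D.~\v{Z}ikeli\'c. Reachability poorman discrete-bidding games. \emph{ECAI}, 2023. arXiv:2307.15218.
\bibitem{AS} G.~Avni, S.~Sadhukhan. Mean-payoff and energy discrete-bidding games. arXiv:2509.00506, 2025.
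\bibitem{BG} S.~R. Balseiro, Y.~Gur. Learning in repeated auctions with budgets: regret minimization and equilibrium. \emph{Management Science} 65(9), 2019.
\bibitem{Blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1956.
\bibitem{BHRR} V.~Bruy\`ere, Q.~Hautem, M.~Randour, J.-F. Raskin. Energy mean-payoff games. \emph{CONCUR}, 2019. arXiv:1907.01359.
\bibitem{Canny} J.~Canny. Some algebraic and geometric computations in PSPACE. \emph{STOC}, 1988.
\bibitem{DP} M.~Develin, S.~Payne. Discrete bidding games. \emph{Electron. J. Combin.} 17(1), 2010.
\bibitem{JMS} P.~Jan\v{c}ar, F.~Moller, Z.~Sawa. Simulation problems for one-counter machines. \emph{SOFSEM}, 1999.
\bibitem{JLS} M.~Jurdzi\'nski, R.~Lazi\'c, S.~Schmitz. Fixed-dimensional energy games are in pseudo-polynomial time. \emph{ICALP}, 2015. arXiv:1502.06875.
\bibitem{LLPSU} A.~J. Lazarus, D.~E. Loeb, J.~G. Propp, W.~R. Stromquist, D.~H. Ullman. Combinatorial games under auction play. \emph{Games Econ. Behav.} 27(2), 1999.
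\bibitem{Pinkas} M.~Pinkas. Bidding games with rewards: taming infinite configuration space. arXiv preprint, August 2026.
\bibitem{VCDHRR} Y.~Velner, K.~Chatterjee, L.~Doyen, T.~A. Henzinger, A.~Rabinovich, J.-F. Raskin. The complexity of multi-mean-payoff and multi-energy games. \emph{Inf. Comput.} 241, 2015.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Claim~\ref{cl:pot}]
(1) As the value operator of a game, $T_q$ is monotone and commutes with adding constants. It is therefore nonexpansive in the maximum norm. Any solution gives $H(q)=\lim_k(T_q^k0)(v)/k$, which proves uniqueness.

For existence we let a discount factor tend to $1$. Put $\Gamma=(R+W)(1+\lambda)$, so that $|g_q|+1\le\Gamma$. Write $h^\pm(v)$ for the maximum and minimum of $h$ over the successors of $v$. By Claim~\ref{cl:round},
\[
|T_qh-ph^+-(1-p)h^-|\le\Gamma\quad\text{for every }h.
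\]
For $0<\alpha<1$, let $h_\alpha$ be the fixed point of the contraction $h\mapsto T_q(\alpha h)$. Then $(1-\alpha)\|h_\alpha\|\le\Gamma$, and hence
\[
|h_\alpha-ph_\alpha^+-(1-p)h_\alpha^-|\le2\Gamma .
\]
Let $z=h_\alpha-\min h_\alpha$ if $p\ge\frac12$, and $z=\max h_\alpha-h_\alpha$ otherwise. In both cases $z\ge0$, and every edge $(v,u)$ satisfies $z(v)\ge z(u)/2-2\Gamma$, that is, $z(u)+4\Gamma\le2(z(v)+4\Gamma)$. Every vertex is reached in at most $n-1$ steps from a zero of $z$. Therefore
\[
\max h_\alpha-\min h_\alpha\le2^{n+1}\Gamma=C(1+\lambda)/2.
\]
With $\bar h_\alpha=h_\alpha-\min h_\alpha$ we have $T_q(\alpha\bar h_\alpha)=\bar h_\alpha+(1-\alpha)\min h_\alpha$. Both terms on the right are bounded, so a subsequence with $\alpha\to1$ converges to a solution. For a potential, the number $d$ of Claim~\ref{cl:round} satisfies $d+2\le2^{n+1}\Gamma+2\Gamma\le C(1+\lambda)$, which bounds the bids.

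(2) Let $Z_\Lambda$ be the set of tuples $(q,h,H(q))$ in which $\lambda\le\Lambda$ and $h$ is a potential for $q$. At each vertex, fix the successors that attain $U^\pm$, an integer $k\le C(1+\Lambda)$ with $k\le d\le k+1$, and the term that is active in \eqref{eq:T} or in its mirror version. (Formula \eqref{eq:T} is also valid when $d=k+1$.) Once these choices are fixed, all conditions are linear equations and weak linear inequalities in $(\lambda,p,h,H)$. So $Z_\Lambda$ is a finite union of compact polytopes. The graph of $H$ over the rectangle is a projection of $Z_\Lambda$. It is thus compact, and $H$ is continuous.

If both players play canonically, \eqref{eq:step} holds with equality and the play enters a simple cycle. So $H(q)$ is the mean score of this cycle. A score has the form $\Delta x-p(\Delta x+\Delta y)+\lambda w(u)$, with integer coefficients of absolute value at most $C(1+\Lambda)$. Thus at each point $H$ agrees with a member of $\mathcal F_\Lambda$. Distinct members never agree inside a cell, so by continuity one member serves the whole closed cell.

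(3) Project the polytopes of $Z_1$ to the plane of prices. The projections that miss $(0,\pi)$ also miss a neighborhood of it. So every $q$ near $(0,\pi)$ lies in the projection of a polytope that also has a point over $(0,\pi)$. Join this point to a point over $q$ by a segment in that polytope.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:follow}]
It suffices to keep $\sigma_{f(\Lambda)}+\Lambda e$ bounded below, since we can then apply this to a target $c'$ with $c<c'<\lev(f)$. Fix $\eps>0$ with $\lev(f)\ge c+2\eps$. Put $q(\lambda)=(\lambda,f(\lambda))$ and $K=C(1+\Lambda)$.

\smallskip\noindent\emph{Bookkeeping.}
Roxy will use only canonical actions for prices on the arc. When Sam wins a round, she records only the least bid with which he would have won. Let $y_t$ be his recorded budget after $t$ rounds. It is at least his true budget, so it is nonnegative, and a lower bound on a recorded account is also a lower bound on the true one. Recorded rounds are rounds of the priced game, so they satisfy \eqref{eq:step}. Recorded payments are at most $K$. Put
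\[
A_t(\lambda)=x_t-f(\lambda)(x_t+y_t)+\lambda e_t,\qquad \ell_t=A_{t+1}-A_t .
\]
The function $A_t$ is convex because $f$ is concave. The function $\ell_t$ is $B$-Lipschitz for $B=Kf'(0)+W+|c|$, where $f'(0)$ is the initial slope of $f$.

\smallskip\noindent\emph{Potentials that vary slowly.}
By Claim~\ref{cl:pot}(3), we can choose potentials $h_\mu$ for the prices $q(\mu)$ so that $\mu\mapsto h_\mu$ is affine on some interval $[0,\lambda_0]$ with $\lambda_0>0$. Choose $J\ge C$, larger than the absolute values of the slopes of this affine map, and so large that
\begin{equation}\label{eq:J}
\frac{K+1}{J}\le\min\Bigl\{1,\ \frac{\lambda_0}{2},\ \frac{\eps\lambda_0}{2(B+2\eps)}\Bigr\}.
\end{equation}
Let $D$ be the union of $[0,\lambda_0]$ and a finite $(1/J)$-dense subset of $[0,\Lambda]$. Define
\[
k_\lambda(v)=\max_{\mu\in D}\bigl(h_\mu(v)-J|\lambda-\mu|\bigr).
\]
This function is $J$-Lipschitz in $\lambda$, and $-1\le k_\lambda\le C(1+\lambda)$. A maximizer $\mu$ satisfies $|\lambda-\mu|\le(K+1)/J$. If $\lambda\le\lambda_0/2$, it lies in $[0,\lambda_0]$, and then $\mu=\lambda$ by the choice of $J$.

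To \emph{play $\lambda$} at $v_t$, Roxy takes a maximizer $\mu$ for $k_\lambda(v_t)$ and uses her canonical action for $q(\mu)$ and $h_\mu$. Her bid is at most $C(2+\lambda)$. We have $k_\lambda(v_{t+1})-k_\lambda(v_t)\ge h_\mu(v_{t+1})-h_\mu(v_t)$ and $H(q(\mu))-c\mu\ge2\eps\mu$. So \eqref{eq:step} gives
\begin{equation}\label{eq:gain}
\ell_t(\lambda)+k_\lambda(v_{t+1})-k_\lambda(v_t)\ \ge\ 2\eps\lambda-(B+2\eps)|\lambda-\mu|\ \ge\ \eps\lambda .
\end{equation}
The last inequality holds because either $\mu=\lambda$, or $\lambda>\lambda_0/2$ and \eqref{eq:J} applies.

\smallskip\noindent\emph{Choosing $\lambda$.}
Let $N=\max\{2C,\,B,\,2B(B+J)/\eps\}$, and define on $[0,\Lambda]$
\[
\Phi_t(\lambda)=A_t(\lambda)+N\lambda\ln\lambda+E_0\lambda,
\]
where $0\ln0=0$ and the constant $E_0$ is so large that $\min\Phi_0\ge\Phi_0(0)-1$. The function $\Phi_t$ is strictly convex and has slope $-\infty$ at $0$, so it has a unique minimizer $\lambda_t\in(0,\Lambda]$. After $t$ rounds, Roxy plays $\lambda_t$.

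For all $\lambda\in[0,\Lambda]$,
\begin{equation}\label{eq:breg}
\Phi_t(\lambda)\ge\Phi_t(\lambda_t)+N\Bigl(\lambda\ln\frac{\lambda}{\lambda_t}-\lambda+\lambda_t\Bigr).
\end{equation}
Indeed, subtracting the last term from $\Phi_t$ leaves a convex function with the same value and the same one-sided derivatives at $\lambda_t$. Add \eqref{eq:breg} for $\Phi_t$ at $\lambda_{t+1}$ to \eqref{eq:breg} for $\Phi_{t+1}$ at $\lambda_t$. This gives
\[
N(\lambda_{t+1}-\lambda_t)\ln\frac{\lambda_{t+1}}{\lambda_t}\le\ell_t(\lambda_t)-\ell_t(\lambda_{t+1})\le B|\lambda_{t+1}-\lambda_t| .
\]
Hence $|\ln(\lambda_{t+1}/\lambda_t)|\le B/N\le1$, and so $|\lambda_{t+1}-\lambda_t|\le2B\lambda_t/N$.

\smallskip\noindent\emph{The invariant.}
Let $\Psi_t=\Phi_t(\lambda_t)+k_{\lambda_t}(v_t)$. Since $\Phi_0(0)=\sigma_{f(0)}\ge M$, we have $\Psi_0\ge M-2$. Suppose that $\Psi_t\ge M-2$. By \eqref{eq:breg} at $\lambda=0$,
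\[
x_t\ge\Phi_t(0)\ge\Phi_t(\lambda_t)+N\lambda_t\ge M-2-C(1+\lambda_t)+2C\lambda_t\ge C(2+\lambda_t),
\]
so Roxy can afford her bid. Next we use the minimality of $\lambda_t$, the Lipschitz bounds and \eqref{eq:gain}:
\begin{align*}
\Psi_{t+1}&=\Phi_t(\lambda_{t+1})+\ell_t(\lambda_{t+1})+k_{\lambda_{t+1}}(v_{t+1})\\
&\ge\Phi_t(\lambda_t)+\ell_t(\lambda_t)+k_{\lambda_t}(v_{t+1})-(B+J)|\lambda_{t+1}-\lambda_t|\\
&\ge\Psi_t+\eps\lambda_t-2B(B+J)\lambda_t/N\ \ge\ \Psi_t .
\end{align*}
By induction, the strategy is legal and $\Phi_t(\Lambda)\ge\Phi_t(\lambda_t)\ge M-2-K$ for all $t$. The account $A_t(\Lambda)$ differs from $\Phi_t(\Lambda)$ by a constant, so it is bounded below.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:reach}]
(1) On the triangle $0\le t\le s\le1$, the function $s/(1+s-t)$ takes values in $[0,1]$. Its partial derivatives are nonnegative, and their sum is $1/(1+s-t)$. So iterating \eqref{eq:theta}, starting from $1$ or from $0$ outside the bottom components, converges to the greatest solution $\theta$ or the least solution $\theta'$ respectively. Both are nondecreasing in the numbers $\theta_B$.

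Suppose that $\Delta=\max(\theta-\theta')$ is positive and is attained at $v$. Then $v$ lies in no bottom component. Along the segment from $(\theta'^+(v),\theta'^-(v))$ to $(\theta^+(v),\theta^-(v))$, each coordinate grows by at most $\Delta$, while $s/(1+s-t)$ grows by exactly $\Delta$. This forces $s=t$ on the whole segment. So every successor $u$ of $v$ has $\theta(u)=\theta(v)$ and $\theta'(u)=\theta'(v)$, and $u$ also attains $\Delta$. Following a path into a bottom component gives a contradiction.

(2) Let $\vartheta_0\ge\vartheta_1\ge\cdots$ be the iteration that starts from $1$. Choose $k$ with $\vartheta_k\le\theta+\delta/2$, and $N$ with $\delta N/2>M+k(R+1)$. Until a bottom component is reached, Roxy maintains
\[
\sigma_{\vartheta_j(u)}>M+j(R+1),
\]
where $u$ is the current vertex and $j$ counts down from $k$. This holds initially.

Let $j\ge1$, $s=\vartheta_{j-1}^+(u)$, $t=\vartheta_{j-1}^-(u)$ and $\beta=(x+y)(s-t)/(1+s-t)$. Then $\beta\le\vartheta_j(u)(x+y)\le x$, and
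\[
(x-\beta)-t(x+y-\beta)\;=\;x-s(x+y-\beta)\;=\;\sigma_{\vartheta_j(u)} .
\]
Roxy bids $\lfloor\beta\rfloor$ and chooses a successor that attains $t$. If she wins, she pays at most $\beta$. If Sam wins, he pays at least $\beta-1$. In either case, before the rewards are added, her surplus over $\vartheta_{j-1}$ of the new vertex is at least $\sigma_{\vartheta_j(u)}-1$. The rewards lower it by at most $R$, so the invariant is preserved.

At $j=0$ the token must be in a bottom component, because $\sigma_1\le0$. Sam's statement follows in the mirror game, since $1-\theta$ also satisfies \eqref{eq:theta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
\emph{Evaluating $H$.} Fix a bottom component and a rational price $q$. By the description of $Z_\Lambda$ in the proof of Claim~\ref{cl:pot}, some potential for $q$ is rational of polynomial size. We enumerate the candidates and check them with \eqref{eq:T} and its mirror version. This computes $H(q)$ in polynomial space.

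\emph{Testing for a proper barrier.} Let $\pi$ and $c$ be rational. By Claim~\ref{cl:barrier}(1), we may restrict attention to piecewise affine barriers whose corners have polynomial size. We guess the corners from left to right and keep only the last two. The first corner has $\lambda=0$ and $p<\pi$, and we stop on reaching $p=\pi$ or $\lambda=\Lambda_\eps$. We check that the slopes are nonnegative and nonincreasing, and that $H\ge c\lambda$ on each segment. By Claim~\ref{cl:pot}(2), it suffices to check this at the endpoints and at the crossings with the lines of $\mathcal A_{\Lambda_\eps}$, which can be enumerated in polynomial space. By Savitch's theorem, the test is in \textsf{PSPACE}.

\emph{Comparing $\Val_v(\rho)$ with $c$.} For each bottom component $B$, enumerate its numbers $\pi_1,\dots,\pi_m$. Let $\tilde\theta_B$ be the largest one that has no proper barrier, or $0$ if there is none. By Claim~\ref{cl:steps}, $\theta_B^c$ is the largest $\pi_j$ with $L(\pi_j)<c$, or $0$ if there is none. So Claim~\ref{cl:barrier}(2) gives $\theta_B^{c-\eps}\le\tilde\theta_B\le\theta_B^{c+\eps}$. The corresponding solution $\tilde\theta$ of \eqref{eq:theta} therefore lies between $\theta^{c-\eps}$ and $\theta^{c+\eps}$.

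The statement $\tilde\theta(v)<\rho$ is a sentence of polynomial size in the existential theory of the reals, which is decidable in polynomial space~\cite{Canny}. If it is true, then $\Val_v(\rho)\ge c-\eps$. If it is false, then $\Val_v(\rho)\le c+\eps$. A binary search over $c\in[-W,W]$ locates $\Val_v(\rho)$ in an interval of length at most $3\eps$. It remains to run the procedure with $\eps/3$ in place of $\eps$.
\end{proof}

\end{document}
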